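# Topology under Averaging: $d+1$ Masks Control the Persistent Errors of a Mean Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-wise cross-entropy trains a network to estimate a mean of masks, and an ensemble computes such a mean. Averaging can damage topology even when every mask is correct. We bound this damage in every dimension. Let $A$ be a random polyhedral mask with finitely many values in a $d$-dimensional domain, let $p$ be its pointwise mean, and let $G$ be a reference mask. Comparing all thresholds of $p$ with $G$ through the discrepancy between intersection and union (DIU) of Lux et al. gives a barcode of topological errors. We prove that the sum of the $(d+1)$-th powers of its bar lengths is at most $C_d\Delta$, where $\Delta$ is the largest expected DIU between $G$ and an intersection of at most $d+1$ independent copies of $A$. The constant does not depend on the resolution, the number of masks or their shapes. The exponent and the number of copies are optimal. Up to a constant, the bound is attained in expectation by an ensemble with at most $d+1$ members. If these intersections have nonzero DIU with probability at most $\eta$, every bar has length $O_d(\eta^{1/(d+1)})$. For $d\ge2$, we also bound the total $d$-persistence of $p$ by expected Betti numbers of intersections of at most $d$ copies.

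## 1 Introduction

Topology-aware segmentation starts from the observation that pixel-wise training produces topological errors. It is less clear which of these errors would remain with unlimited data and capacity. Lux et al. (2025), for instance, find no sign that the advantage of their Topograph loss shrinks as the training set grows. For cross-entropy, the limiting prediction is the mean of the labels that are plausible for the given image. The same operation underlies ensembles and the fusion of annotations. The question is therefore what averaging does to topology.

Correctness of the individual masks is not enough. In a $3\times3$ image, take the left column, the bottom row, and the union of the top row and the right column. All three masks are contractible, and any two have zero DIU. Their majority vote consists of three isolated pixels. One might expect that larger ensembles and finer grids allow ever more complicated failures, invisible in any bounded number of masks. We show that this does not happen once errors are weighted by their persistence.

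**Our contribution.** For a random polyhedral mask with finitely many values in dimension $d$, we

1. bound the total $(d+1)$-persistence of the errors of its pointwise mean by the expected DIU of intersections of at most $d+1$ samples (Theorem 2.2a);
2. bound the longest error by the probability that such an intersection is wrong, however large its DIU is then (Theorem 2.2b);
3. bound, for $d\geq 2$ and without a reference, the total $d$-persistence of the mean, which in the plane needs only Betti numbers and the DIU of pairs (Theorem 2.3);
4. determine the largest expected error over all sizes of an independently sampled ensemble, up to a factor depending on $d$ (Corollary 2.9), and show that the exponents and sample counts are optimal (Section 3).

**Related work.** Hu et al. (2019) and Stucki et al. (2023) compare the barcode of a prediction with that of a label. Lux et al. (2025) introduce the DIU and prove a guarantee for one pair of planar masks at one threshold. They name filtrations and three dimensions as future directions. The barcode we use is a relative form of kernel and cokernel persistence (Cohen-Steiner et al., 2009).

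Known bounds on total persistence and on the number of long bars use Lipschitz or Sobolev norms (Cohen-Steiner et al., 2010; Buhovsky et al., 2022). These norms are not controlled for means of arbitrary masks. The method of Clarkson and Shor (1989) bounds levels of arrangements by random samples, but it counts local configurations defined by few sets, and homology classes are not of this kind. Topological and fractional Helly theorems (Helly, 1930; Kalai, 1984; Goaoc et al., 2021; Avvakumov et al., 2026) show that some point lies in many sets, under hypotheses on all intersections. We bound the whole barcode of the depth function using only averages over small intersections. To our knowledge, no such bound was known for arbitrary masks.

The proof borrows from commutative algebra. The complex in Section 2.3 is built as in Bayer and Sturmfels (1998), and its filtration is that of a squarefree module (Yanagawa, 2000). Generic linear forms are used in the spirit of Kalai (1984), Watanabe (1987) and Green (1989). Playing the length of a free complex against cohomology on projective space goes back to Peskine and Szpiro (1973) and is central in Eisenbud and Schreyer (2009).

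## 2 Method

We encode all intersections of a list of masks in one complex of free modules over a polynomial ring. Its restriction to a generic line computes the barcode of the mean. We then restrict it to a generic linear space of dimension about $d$ and estimate its homology in two ways. Long bars force this homology to be large. On the other hand, the corresponding projective space sees only intersections of few masks.

### 2.1 Masks, means and the DIU barcode

Let $X$ be a compact polyhedron of dimension at most $d$, where $d\ge1$. The main example is an image box. A *mask* is a compact subpolyhedron of $X$, possibly empty, such as a union of closed pixels or its thickening. Homology has coefficients in $\mathbb F_2$. We write $b_k$ for Betti numbers and $b=\sum_k b_k$. The DIU of two masks is

$$\xi(P,G)=\dim H_*(P\cup G,\,P\cap G).$$

By the long exact sequence, this equals $\dim\ker i_*+\dim\operatorname{coker}i_*$ for the inclusion $i:P\cap G\to P\cup G$, which is the definition of Lux et al. On the level of chains there is a natural splitting

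$$H_*(P\cup G,P\cap G)=H_*(P,P\cap G)\oplus H_*(G,P\cap G).\tag{1}$$

A *random mask* $A$ takes finitely many values, and $A_1,A_2,\dots$ are independent copies of it. Its *mean* is $p(x)=\Pr[x\in A]$, for $x\in X$. Put $X_t=\{p\ge t\}$ for $t\in(0,1]$.

The *DIU barcode* of $(p,G)$ is the barcode, in all degrees, of the persistence module

$$\mathcal D_t=H_*(X_t\cup G,\,X_t\cap G),\qquad t\in(0,1],$$

whose maps go from larger to smaller thresholds. Exactly $\xi(X_t,G)$ bars contain $t$. We write $\operatorname{Pers}_q(p,G)=\sum\ell^q$, summing over the bar lengths $\ell$. The quantity $\operatorname{Pers}_q(p)=\operatorname{Pers}_q(p,\emptyset)$ is the usual total persistence of $p$ on $(0,1]$.

For a finite barcode and $u\geq0$, let $\rho(u)=\sum(\ell-u)_+$. For $q>1$,

$$\sum\ell^q=q(q-1)\int_0^\infty u^{q-2}\rho(u)\,du.\tag{2}$$

We need a standard form of stability.

**Lemma 2.1.** *Let two modules with finite barcodes be built in the same way from the superlevel sets of functions $p,p'$ with $\|p-p'\|_\infty\le\theta$. Then $\sum(\ell'-2\theta)_+^q\le\sum\ell^q$ for $q>1$, and $\max\ell'\le\max\ell+2\theta$.*

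*Proof.* The number $\rho(u)$ is the integral over $t\in(u,1]$ of the rank of the map from $t$ to $t-u$. The map of the primed module from $t$ to $t-u-2\theta$ factors through the map of the other module from $t-\theta$ to $t-\theta-u$. Hence $\rho'(u+2\theta)\le\rho(u)$. Both claims follow, the first by (2). ∎

### 2.2 Topological guarantees of averaging

Fix a mask $G$ and define

$$\Delta_s=\mathbb E\,\xi(A_1\cap\dots\cap A_s,G),\qquad \Delta=\max_{1\le s\le d+1}\Delta_s,$$

$$\eta=\max_{1\le s\le d+1}\Pr[\xi(A_1\cap\dots\cap A_s,G)\ne0].$$

Let $\kappa_r=2^{r(r+1)/2-1}$ and $C_d=\kappa_{d+1}(2^{d+2}-3)$.

**Theorem 2.2.** *For every random mask $A$ and every mask $G$, the following hold.*

*(a)*
$$\operatorname{Pers}_{d+1}(p,G)\le\kappa_{d+1}\Big(\Delta_{d+1}+2\sum_{s=1}^{d}\binom{d+1}{s}\Delta_s\Big)\le C_d\,\Delta .$$

*(b) Every bar of the DIU barcode has length at most $(d+1)2^{d+2}\,\eta^{1/(d+1)}$.*

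**Theorem 2.3.** *Let $d\ge2$, $B_0=b(X)$ and $B_s=\mathbb E\,b(A_1\cap\dots\cap A_s)$. Then*

$$\operatorname{Pers}_d(p)\le\kappa_d\Big(B_d+2\sum_{s=0}^{d-1}\binom ds B_s\Big).$$

*In particular, if $X$ is a planar box, then $\operatorname{Pers}_2(p)\le 8+20\,\mathbb E\,b(A)+2\,\mathbb E\,\xi(A_1,A_2)$.*

Both theorems follow from a statement about chain complexes. Let $C$ be a finite-dimensional chain complex over $\mathbb F_2$ with a fixed homogeneous basis. Let $Y$ be a random subcomplex spanned by basis elements, with independent copies $Y_1,Y_2,\dots$. For a basis element $c$, put $\pi(c)=\Pr[c\in Y]$. The *mean filtration* consists of the subcomplexes $\operatorname{span}\{c:\pi(c)\ge t\}$ for $t\in(0,1]$. In this setting we write

$$B_0=b(C),\qquad B_s=\mathbb E\,b(Y_1\cap\dots\cap Y_s),\qquad\eta_s=\Pr[b(Y_1\cap\dots\cap Y_s)\neq0].$$

**Theorem 2.4.** *Let $r\ge2$, let $C$ be concentrated in degrees $0,\dots,r$, and let $\ell$ run over the bar lengths of the mean filtration.*

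*(a) $\sum\ell^r\le\kappa_r\big(B_r+2\sum_{s=0}^{r-1}\binom rsB_s\big)$.*

*(b) If $B_0=0$ and $\eta_1,\dots,\eta_r\le\eta$, then every $\ell$ is at most $r2^{r+1}\eta^{1/r}$.*

*Proof of Theorems 2.2 and 2.3 from Theorem 2.4.* Triangulate $X$ so that $G$ and all values of $A$ are subcomplexes.

For Theorem 2.3, take $C=C_*(X)$, $Y=C_*(A)$ and $r=d$. The planar form follows because (1) and symmetry give

$$B_2\le B_1+\mathbb E\dim H_*(A_1,A_1\cap A_2)=B_1+\tfrac12\mathbb E\,\xi(A_1,A_2).$$

For Theorem 2.2, let $Y(P)$ be the mapping cone of $C_*(P\cap G)\to C_*(P\cup G)$, for a subcomplex $P$ of $X$. Its degree-$k$ part is $C_k(P\cup G)\oplus C_{k-1}(P\cap G)$, and its homology is $H_*(P\cup G,P\cap G)$. It is spanned by basis elements of $Y(X)$, and $Y(P\cap P')=Y(P)\cap Y(P')$. The mean filtration of $Y=Y(A)$ is $Y(X_t)$.

The complex $Y(X)$ lies in degrees $0,\dots,d+1$, and its homology $H_*(X,G)$ lies in degrees at most $d$. Choose cycles representing a basis of this homology, and adjoin for each one a new basis element having that cycle as its boundary. The resulting complex $C$ is acyclic and still lies in degrees $0,\dots,d+1$. The new elements have $\pi=0$, so they do not affect the mean filtration. Now $B_0=0$ and $B_s=\Delta_s$, and we apply Theorem 2.4 with $r=d+1$. ∎

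### 2.3 A free complex encoding all intersections

Sections 2.3–2.5 prove Theorem 2.4. Extend scalars to an infinite field $K\supset\mathbb F_2$. This changes no dimension and no rank.

For each large $m$, choose a list $Y^1,\dots,Y^m$ of values of $Y$, so that the frequencies converge to the law of $Y$. All $o(1)$ terms refer to $m\to\infty$ with $C$ and $Y$ fixed. For $\sigma\subseteq[m]$, let $C^\sigma=\bigcap_{i\in\sigma}Y^i$, with $C^\emptyset=C$. For fixed $s$,

$$\sum_{|\sigma|=s}b(C^\sigma)=\frac{m^s}{s!}\big(B_s+o(1)\big),\qquad\#\{|\sigma|=s:b(C^\sigma)\ne0\}=\frac{m^s}{s!}\big(\eta_s+o(1)\big).\tag{3}$$

Let $w(c)$ be the number of indices $i$ with $c\in Y^i$. Then $w(c)/m\to\pi(c)$. The *empirical filtration* is the superlevel filtration of $w/m$. On the interval $(1-\frac{j+1}m,1-\frac jm]$ it equals $V_j=\operatorname{span}\{c:w(c)\ge m-j\}$. By Lemma 2.1, it suffices to prove the bounds of Theorem 2.4 for the empirical filtration, up to an additive $o(1)$.

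Let $R=K[x_1,\dots,x_m]$ and define

$$e_c=c\otimes\prod_{i:\,c\notin Y^i}x_i,\qquad F=\bigoplus_cRe_c\subseteq C\otimes R .$$

If $c'$ occurs in $\partial c$, every $Y^i$ containing $c$ contains $c'$. So $F$ is a subcomplex. It consists of graded free $R$-modules, with $e_c$ of polynomial degree $m-w(c)$. We use two descriptions of it.

- **Multidegrees.** The part of $F$ belonging to a monomial $x^a$ is $C^{\sigma(a)}\otimes x^a$, where $\sigma(a)=\{i:a_i=0\}$.
- **Lines.** Substitute $x_i\mapsto a_iz$ with all $a_i\in K\setminus\{0\}$. Then
$$F\otimes_RK[z]\cong\bigoplus_{j\geq0}V_j\,z^j.\tag{4}$$

For a graded module $M$, let $M_{<m}$ be its quotient by the part of degree at least $m$. By (4), $H_*(F\otimes_RK[z])_{<m}$ is a direct sum of cyclic $K[z]$-modules. Their dimensions are $m$ times the bar lengths of the empirical filtration (Zomorodian and Carlsson, 2005).

Finally, let $S=K[y_1,\dots,y_n]$, where $n$ will be $r$ or $r+1$. Choose linear forms $\lambda_1,\dots,\lambda_m\in S$, any $n$ of which are independent, for example from a Vandermonde matrix. Set $F_S=F\otimes_RS$ via $x_i\mapsto\lambda_i$.

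### 2.4 Long bars force large homology

Let $M$ be a finite-dimensional graded $K[z]$-module whose cyclic summands have dimensions $\ell$. Put $P_q(M)=\sum\ell^q$, so that $P_1(M)=\dim M$. For integers $j\geq0$, put

$$\rho_j(M)=\dim z^jM=\sum(\ell-j)_+,\qquad\nu_j(M)=\dim\big(z^jM/z^{j+1}M\big)=\#\{\ell>j\}.$$

**Lemma 2.5.** *Let $E$ be a bounded complex of finitely generated graded free modules over a polynomial ring over $K$. Let $z,y$ be independent linear forms, and let $q\ge2$. For all but finitely many $\varepsilon\in K$, the form $x=z+\varepsilon y$ and the modules $M=H_*(E)_{<m}$, $M'=H_*(E/xE)_{<m}$ satisfy*

$$P_q(M')\le q\,2^q\,P_{q-1}(M).$$

*Proof.* Fix $j$ and let $N=z^jM$, which is a submodule. For all but finitely many $\varepsilon$, the rank of $z+\varepsilon y$ on $N$ is at least the rank of $z$ on $N$. Only finitely many $j$ have $N\ne0$. So, outside a finite set of $\varepsilon$, for all $j$,

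$$\dim\ker(x|_N)=\dim N/xN\le\dim N/zN=\nu_j(M).$$

The space $z^j(M/xM)$ is a quotient of $N/xN$, and $z^j\ker(x|_M)$ is contained in $\ker(x|_N)$. Hence

$$\rho_j(M/xM)\le\nu_j(M),\qquad\rho_j(\ker x|_M)\le\nu_j(M).\tag{5}$$

The long exact sequence of $0\to E(-1)\xrightarrow{x}E\to E/xE\to0$, taken in polynomial degrees below $m$, gives an exact sequence of modules

$$0\to M/xM\to M'\to L\to0 .$$

Here $L$ is, up to a shift, the quotient of $\ker(x|_M)$ by its part of degree $m-1$.

The intersection of $z^jM'$ with $M/xM$ has codimension $\rho_j(L)$ in $z^jM'$. Applying $z^j$ once more and using (5) gives

$$\rho_{2j}(M')\le\rho_j(L)+\rho_j(M/xM)\le2\nu_j(M).$$

For real $u\ge0$, take $j=\lfloor u/2\rfloor$. The function $\rho(u)$ of $M'$ is then at most twice the number of summands of $M$ of dimension greater than $u/2$. By (2),

$$P_q(M')\le2q(q-1)\sum_{\ell\text{ of }M}\int_0^{2\ell}u^{q-2}\,du=q\,2^qP_{q-1}(M).\qquad∎$$

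**Proposition 2.6.** *Let $n=r$ and $W=H_*(F_S)_{<m}$. The bar lengths of the empirical filtration satisfy*

$$\sum\ell^r\le\kappa_r\,\frac{r!}{m^r}\,\dim W.$$

*Proof.* Fix a nonzero linear form $z\in S$. Apply Lemma 2.5 successively with $q=2,\dots,r$, each time passing to the quotient of the ring by $x$. At each step choose $\varepsilon$ so that $z$ and all $\lambda_i$ remain nonzero in the quotient. This excludes only finitely many further values.

After $r-1$ steps the ring is $K[z]$, and every $\lambda_i$ has become a nonzero multiple of $z$. By (4), the final module has $P_r=\sum(m\ell)^r$. The initial module has $P_1=\dim W$. The accumulated factor is $\prod_{q=2}^rq2^q=\kappa_r\,r!$. ∎

### 2.5 Small intersections bound the homology

Let $\mathbb P=\operatorname{Proj}S\cong\mathbb P^{n-1}$, and let $\mathcal F$ be the complex of sheaves associated with $F_S$. Its terms are direct sums of line bundles. For $|\sigma|<n$, the equations $\lambda_i=0$ with $i\in\sigma$ define a linear subspace $\mathbb P_\sigma\cong\mathbb P^{n-1-|\sigma|}$.

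We use the cohomology of line bundles on projective space (Hartshorne, 1977, Theorem III.5.1). For $a\geq1$, the group $H^i(\mathbb P^a,\mathcal O(e))$ vanishes unless $i\in\{0,a\}$, and $H^0$ is the space of forms of degree $e$. For every $a\ge0$,

$$\sum_i\dim H^i(\mathbb P^a,\mathcal O(e))=\frac{|(e+1)\cdots(e+a)|}{a!}.\tag{6}$$

**Lemma 2.7.**

*(i) For $k>r-n$, the graded $S$-module $H_k(F_S)$ embeds in the hypercohomology module $\bigoplus_j\mathbb H^{-k}(\mathbb P,\mathcal F(j))$.*

*(ii) The complex $\mathcal F$ has a filtration by subcomplexes with successive quotients*

$$\mathcal Q_s=\bigoplus_{|\sigma|=s}C^\sigma\otimes\mathcal O_{\mathbb P_\sigma}(s-m),\qquad s=0,\dots,n-1.$$

*Proof.* (i) Consider the spectral sequence

$$E_1^{-k,i}=H^i(\mathbb P,\mathcal F_k(j))\ \Rightarrow\ \mathbb H^{i-k}(\mathbb P,\mathcal F(j)).$$

Only the rows $i=0$ and $i=n-1$ can be nonzero, and $E_2^{-k,0}=H_k(F_S)_j$. From the second page on, no differential leaves the bottom row. The only one that can enter $E^{-k,0}$ comes from $E_n^{-k-n,\,n-1}$. This term vanishes when $k+n>r$, since then $\mathcal F_{k+n}=0$. Thus the edge map is injective. It is natural, so it commutes with multiplication by forms.

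(ii) Let $F^{(s)}\subseteq F$ be the sum of the multidegrees $a$ with $|\sigma(a)|\le s$. Multiplication by a variable can only shrink $\sigma(a)$, and the differential preserves multidegrees. So $F^{(s)}$ is a subcomplex of $R$-modules, and

$$F^{(s)}/F^{(s-1)}=\bigoplus_{|\sigma|=s}C^\sigma\otimes\big(R/(x_i:i\in\sigma)\big)(s-m).$$

The modules $\operatorname{Tor}^R_*(R/(x_i:i\in\sigma),S)$ are the Koszul homology of the forms $(\lambda_i)_{i\in\sigma}$.

- If $|\sigma|<n$, these forms are a regular sequence. The higher Tor modules vanish, and $\operatorname{Tor}_0$ has sheaf $\mathcal O_{\mathbb P_\sigma}$.
- If $|\sigma|\ge n$, they generate $(y_1,\dots,y_n)$. This ideal then annihilates all the Tor modules, so their sheaves are zero.

Hence the sequences $0\to F^{(s-1)}\to F^{(s)}\to F^{(s)}/F^{(s-1)}\to0$ remain exact after tensoring with $S$ and passing to sheaves. The quotients become $\mathcal Q_s$ for $s<n$ and zero otherwise. ∎

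Each $C^\sigma$ is a complex of vector spaces, so

$$\mathbb H^*(\mathbb P,\mathcal Q_s(j))=\bigoplus_{|\sigma|=s}H_*(C^\sigma)\otimes H^*\big(\mathbb P_\sigma,\mathcal O(j+s-m)\big).\tag{7}$$

*Proof of Theorem 2.4(a).* Take $n=r$, and let $W_k=H_k(F_S)_{<m}$. Lemma 2.7(i) applies to all $k\ge1$. By (6), for $s<r$,

$$\sum_{j=0}^{m-1}\dim H^*\big(\mathbb P^{r-1-s},\mathcal O(j+s-m)\big)=\frac{m^{r-s}}{(r-s)!}\big(1+o(1)\big).$$

Dimensions of hypercohomology are subadditive in short exact sequences. Therefore Lemma 2.7, (7) and (3) give

$$\sum_{k\ge1}\dim W_k\le\frac{m^r}{r!}\Big(\sum_{s=0}^{r-1}\binom rsB_s+o(1)\Big).\tag{8}$$

We recover $W_0$ from the Euler characteristic. The generator $e_c$ contributes $\binom{w(c)+r-1}{r}$ to the dimension of $(F_S)_{<m}$. Writing $|c|$ for its homological degree, we get

$$\chi(W)=\sum_c(-1)^{|c|}\binom{w(c)+r-1}{r}=\frac{m^r}{r!}\Big(\sum_c(-1)^{|c|}\pi(c)^r+o(1)\Big).$$

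By independence, the last sum equals $\mathbb E\,\chi(Y_1\cap\dots\cap Y_r)$, which is at most $B_r$. Since $\dim W=\chi(W)+2\sum_{k\text{ odd}}\dim W_k$, inequality (8) gives

$$\dim W\le\frac{m^r}{r!}\Big(B_r+2\sum_{s=0}^{r-1}\binom rsB_s+o(1)\Big).$$

Proposition 2.6 completes the proof. ∎

*Proof of Theorem 2.4(b).* Bars have length at most $1$, so we may assume $2\eta^{1/r}<1$. Fix $\delta$ with $2\eta^{1/r}<\delta<1$, and put $e=\lceil\delta m\rceil$. Take $n=r+1$, so that Lemma 2.7(i) applies to all $k\geq0$.

Call $\sigma$ *bad* if $|\sigma|\le r$ and $H_*(C^\sigma)\ne0$. The empty set is not bad, because $B_0=0$. Vanishing on $\mathbb P_\sigma$ imposes $\binom{e+r-|\sigma|}{r-|\sigma|}$ linear conditions on forms of degree $e$. By (3), the bad sets together impose at most

$$\frac{m^r}{r!}\Big(\eta\sum_{s=1}^r\binom rs\delta^{r-s}+o(1)\Big)\le\frac{m^r}{r!}\big(2^r\eta+o(1)\big)$$

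conditions. The space of forms of degree $e$ has dimension $\frac{m^r}{r!}(\delta^r+o(1))$, which is larger for large $m$. So some nonzero form $g$ of degree $e$ vanishes on every bad $\mathbb P_\sigma$.

By (7), $g$ annihilates the hypercohomology modules of $\mathcal Q_1,\dots,\mathcal Q_r$, and that of $\mathcal Q_0$ is zero. Hence $g^r$ annihilates the hypercohomology module of $\mathcal F$. By Lemma 2.7(i), it annihilates $H_*(F_S)$.

Choose a $K$-point of $\mathbb P$ at which $g$ and all $\lambda_i$ are nonzero. Divide successively by $r$ independent linear forms vanishing at this point. If a form annihilates $H_*(E)$, its square annihilates $H_*(E/xE)$, by the long exact sequence. We end with the ring $K[z]$, in which $g$ is a nonzero multiple of $z^e$ and each $\lambda_i$ is a nonzero multiple of $z$. Thus $z^{r2^re}$ annihilates the homology of (4), and all empirical bars have length at most $r2^re/m$. Let $m\to\infty$, and then let $\delta$ decrease to $2\eta^{1/r}$. ∎

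### 2.6 Betti numbers and ensembles

The DIU barcode controls the ordinary persistent Betti numbers of the mean.

**Corollary 2.8.** *Let $0<t<v<1$ and $\delta=\min\{t,(v-t)/2,1-v\}$. For every $k$,*

$$\big|\operatorname{rank}\big(H_k(X_v)\to H_k(X_t)\big)-b_k(G)\big|\le2C_d\,\Delta\,\delta^{-(d+1)}.$$

*The left side is zero if $\delta>(d+1)2^{d+2}\eta^{1/(d+1)}$.*

*Proof.* Let $N$ be the number of DIU bars of length at least $\delta$. By Theorem 2.2, it suffices to bound the left side by $2N$. Put $I_t=X_t\cap G$. By (1) and excision, the modules $H_*(G,I_t)$ and $H_*(X_t,I_t)\cong H_*(X_t\cup G,G)$ are summands of $\mathcal D_t$. Their maps across a threshold gap of at least $\delta$ have rank at most $N$.

For the upper bound, let $u=(v+t)/2$. The map $H_k(X_v)\to H_k(X_u,I_u)$ factors through $H_k(X_v,I_v)$, so its rank is at most $N$. Its kernel is sent into the image of $H_k(I_u)$ in $H_k(X_u)$. Hence the rank in question is at most $N+\operatorname{rank}(H_k(I_u)\to H_k(I_t))$. The kernel of $H_k(I_u)\to H_k(G)$ has codimension at most $b_k(G)$. It is the image of $H_{k+1}(G,I_u)$, so its image in $H_k(I_t)$ has dimension at most $N$. This gives the upper bound $b_k(G)+2N$.

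For the lower bound, $H_k(G)\to H_k(G,I_v)$ factors through $H_k(G,I_1)$. So the image of $H_k(I_v)$ in $H_k(G)$ has codimension at most $N$. The kernel of $H_k(G)\to H_k(X_t\cup G)$ is the image of the connecting map from $H_{k+1}(X_t\cup G,G)$. This map factors through $H_{k+1}(X_{t'}\cup G,G)$ for arbitrarily small $t'>0$, so that kernel has dimension at most $N$. Thus $H_k(I_v)\to H_k(X_t\cup G)$ has rank at least $b_k(G)-2N$. It factors through $H_k(X_v)\to H_k(X_t)$, which proves the claim. ∎

Let $\hat p_M$ be the mean of the indicator functions of $A_1,\dots,A_M$.

**Corollary 2.9.** *We have*

$$\frac{\Delta}{(d+1)^{d+1}}\le\max_{M\le d+1}\mathbb E\operatorname{Pers}_{d+1}(\hat p_M,G)\le\sup_{M\geq1}\mathbb E\operatorname{Pers}_{d+1}(\hat p_M,G)\le C_d\,\Delta .$$

*Proof.* For the last inequality, apply the first inequality of Theorem 2.2(a) to the empirical law of $A_1,\dots,A_M$, and take expectations. Drawing $s$ indices with replacement selects at most $s$ distinct, independent masks. So the expectation of the empirical $\Delta_s$ is a convex combination of $\Delta_1,\dots,\Delta_s$.

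For the first inequality, note that $\{\hat p_s\ge t\}=A_1\cap\dots\cap A_s$ for $t\in(1-1/s,1]$. This gives $\xi(A_1\cap\dots\cap A_s,G)$ bars of length at least $1/s$. ∎

The case $\Delta=0$ of Theorem 2.2 is an exact criterion. For a finite family of masks, every weighted vote has zero DIU against $G$ at every threshold in $(0,1]$ if and only if every intersection of at most $d+1$ members does. Necessity holds because intersections are themselves unanimous votes.

### 2.7 Adaptability

**Pixel-wise learning.** For a fixed input image, let $A$ be its random label. The mean $p$ minimizes the expected pointwise cross-entropy and squared error. Theorem 2.2 therefore bounds the errors of the ideal predictor. The reference $G$ can also be a further independent annotation, since the first inequality in part (a) can be averaged over $G$. If a prediction with a finite barcode is uniformly within $\theta$ of $p$, Lemma 2.1 shows that its DIU bars satisfy $\sum(\ell-2\theta)_+^{d+1}\le C_d\Delta$. Multi-class labels can be treated one class at a time.

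**Soft predictions.** Let $f:X\to[0,1]$ be a random continuous piecewise linear function with finitely many possible values. Let $\tau$ be independent and uniform on $(0,1]$, and put $A=\{f\ge\tau\}$. The mean of $A$ is $p=\mathbb Ef$, and Theorems 2.2 and 2.3 remain true.

To see this, replace $\tau$ by $\lceil N\tau\rceil/N$. The mean changes by at most $1/N$. By semialgebraic triviality (Hardt, 1980), the Betti numbers and DIU values of $s$-fold intersections are constant on the pieces of a finite semialgebraic partition of the space of thresholds $(\tau_1,\dots,\tau_s)$. They are thus bounded and almost everywhere locally constant. So $\Delta_s$, $B_s$ and $\eta$ converge as $N\to\infty$, and Lemma 2.1 applies.

**Pixel conventions.** Interpolation on a fixed triangulation is linear in the pixel values. The preceding paragraph therefore applies exactly to the interpolated per-pixel mean of binary masks.

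For unions of closed pixels, our $p$ equals the per-pixel mean inside each pixel. On a lower-dimensional cell it may exceed the value given by the T-construction, which is the largest mean of an adjacent pixel. The excess is at most the probability that the pixels around that cell carry different labels. For this convention we obtain the bound with the tolerance $2\theta$, where $\theta$ is the largest such probability.

## 3 Examples

All masks in this section are unions of closed pixels.

### 3.1 The number of samples and the exponent in Theorem 2.2

Let $X=G=[0,3]^d$, and define

$$P_0=\{x:\max_ix_i\ge2\},\qquad P_i=\{x:x_i\le1\}\quad(1\le i\le d).$$

The intersection of all $d+1$ masks is empty. The intersection of a proper subfamily is a box, or the product of a box with a set that is star-shaped about $(3,\dots,3)$. It is therefore contractible and has zero DIU against $G$.

For $0<\beta\le1/(d+1)$, let $A$ equal each $P_i$ with probability $\beta$, and let it equal $G$ otherwise. Then

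$$\Delta_1=\dots=\Delta_d=0,\qquad\Delta=\eta=(d+1)!\,\beta^{d+1}.$$

Every point misses some $P_i$, so $X_t$ is empty for $t>1-\beta$. The DIU barcode thus has a bar of length at least $\beta$.

It follows that $d$ samples do not suffice. Letting $\beta\to0$ shows that part (a) fails for every exponent below $d+1$, whatever the constant. It also shows that the exponent $1/(d+1)$ in part (b) cannot be increased. The case $d=2$, $\beta=1/3$ is the example from the introduction.

### 3.2 The number of samples and the exponent in Theorem 2.3

Let $X=[0,2k-1]^d$ with $k\geq3$. Consider the $dk$ slabs $\{2j\le x_i\le2j+1\}$, where $1\le i\le d$ and $0\le j<k$.

If $A$ is a uniformly random slab, all intersections are boxes or empty, so $B_s\le1$. The mean attains its maximum $1/k$ on $k^d$ disjoint cubes, and is smaller by at least $1/(dk)$ elsewhere. Hence $\operatorname{Pers}_q(p)\ge d^{-q}k^{d-q}$, which is unbounded for $q<d$.

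If $A$ is instead the union of all slabs in a uniformly random direction, then $B_s\le k^{d-1}$ for $s<d$, whereas $\operatorname{Pers}_d(p)\ge d^{-d}k^d$. So intersections of $d$ samples are needed.

### 3.3 A single threshold

In the same box, put $G=X$. Let $A=X$ with probability $(k-2)/(2k-2)$, and let $A$ be a uniformly random slab otherwise. Then $\Delta\le1$. The maximum of $p$ is exactly $1/2$, and $X_{1/2}$ consists of $k^d$ disjoint cubes. Thus $\xi(X_{1/2},G)=k^d-1$, and no function of $\Delta$ and $d$ bounds the error at a fixed threshold. The weighting by persistence is necessary.

## 4 Conclusion

For polyhedral masks in dimension $d$, the persistent topological errors of the pointwise mean are controlled by intersections of at most $d+1$ samples, at any resolution. In the plane these are triples, and in three dimensions they are quadruples. If such intersections are rarely wrong, the mean has only short-lived errors. If their expected DIU is large, an ensemble with at most $d+1$ members already has a comparably large expected error.

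**Limitations and future work.** The guarantees are homological and do not assert isotopy. The constants grow quickly with $d$ and are not optimized; for example, $C_2=416$. The lower bound in Corollary 2.9 concerns small ensembles. The limiting mean can be much better than $\Delta$ suggests, for instance when independent noise averages out. For the T-construction of per-pixel means, our bound carries the tolerance described in Section 2.7. Finally, minimizers of the Dice loss need not be means and are not covered.
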